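# A short proof of local Voronoi consistency for a reactive planner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Karimi, Goyal and Duggirala for reactive Voronoi planning. The theorem concerns a car with an ideal omnidirectional lidar, and the Voronoi diagram consists of the points whose nearest wall points lie on two different walls. If the lidar has enough range and is far enough from the walls, then the diagram of the visible walls equals the diagram of all walls inside the lookahead circle. Our proof rests on one comparison of angles. It establishes both inclusions at once, whereas the original argument treats one of them. It also shows that one of the three original hypotheses can be omitted.

## I. Introduction

A reactive planner steers a car using only its latest sensor reading. The planner of Karimi, Goyal and Duggirala [1] builds the Voronoi diagram of the walls seen in one lidar scan, and picks a waypoint where this diagram meets a circle around the rear axle. The safety analysis in [1], however, follows the Voronoi diagram of the whole track. Theorem 1 of [1] connects the two: under explicit bounds on the range of the lidar and its distance from the walls, the diagrams agree inside the circle.

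The difficulty is occlusion. A hidden wall point might be closer to a candidate waypoint than every visible one. The original proof excludes this by constructing a half-plane with a disk removed, and estimating the distance from the lidar to that region.

In this paper, we replace that construction with one observation. Look from the lidar $o$ towards a wall point nearest to a Voronoi point $p$, and let $w$ be the first wall point hit. The hypotheses make the angle $owp$ at most a right angle. Beyond $w$ the line of sight therefore moves away from $p$, so the nearest point is $w$ itself.

The contribution is this proof. It covers the whole theorem in the ideal sensing model of [1], and uses only the triangle inequality and the law of cosines. The reachable set computations of [1] are a separate matter and are not revisited.

## II. Related work

Planning along Voronoi diagrams is classical [3]. Choset and Burdick [4] developed the generalized Voronoi graph for sensor-based planning, and we follow their convention of equidistance to distinct obstacles.

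The closest work is [1], which has a later conference version [2]. From [1] we take the statement, the plan of showing that nearest wall points are visible, the range estimate, and the comparison of a hidden point with the point that hides it. All of these are proved here as needed. Our comparisons refer to the arXiv text [1]. Of [2] we have seen only the abstract, and we know of no other proof of the theorem.

The inequality $|p-o|^2\le |w-o|^2+|w-p|^2$ that drives our argument says that $w$ is outside the open disk with diameter $op$. This is the familiar empty-disk test of Gabriel and Sokal [5].

## III. Preliminaries

### A. Problem definition

The *walls* are two or more disjoint nonempty closed subsets of the plane, finite in number. We regard them as solid. On a circuit they are the infield, the exterior and any obstacles. Their union is $W$, and the *track* is the complement of $W$.

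The lidar is at a point $o$ of the track and has range $R$. A point $u\in W$ is *visible* if $|u-o|\le R$ and the segment $ou$ contains no other point of $W$. Let $V$ be the set of visible points.

The rear axle is at distance $L$ from $o$. The *lookahead disk* $B$ is the closed disk of radius $\ell$ around the rear axle, so $|p-o|\le L+\ell$ for all $p\in B$.

The remaining parameters are as follows.

- The *minimum width* is $m>0$: points of different walls are at least $m$ apart.
- The *maximum width* is $M$: no disk of larger diameter fits in the track. Thus every point of the plane is within $M/2$ of $W$.
- The *lidar clearance* is $D\ge 0$: every wall point is at least $D$ from $o$.

### B. Local and global Voronoi diagrams

For $S\subseteq W$, let $N_S(p)$ be the set of points of $S$ nearest to $p$, and define

$$\mathrm{Vor}(S)=\{p : N_S(p)\text{ meets two different walls}\}.$$

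The *global* diagram is $\mathrm{Vor}(W)$ and the *local* diagram is $\mathrm{Vor}(V)$. Since $W$ is closed, $N_W(p)$ is never empty.

These diagrams have no branches running into the corners of a single wall. That convention is implicit in [1], whose proof uses the fact that Voronoi points are at least $m/2$ from the walls. Section IV-B shows that our proof also covers other conventions with this clearance property. The Appendix shows that the statement fails if all corner branches are kept.

## IV. Rigorous analysis of the planner

### A. Consistency of local Voronoi diagrams

**Theorem 1.** *In the setting of Section III, suppose that*

$$R\ \ge\ L+\ell+\frac M2 \tag{1}$$

*and*

$$D^2\ \ge\ (L+\ell)^2-\frac{m^2}{4}. \tag{2}$$

*Then $\mathrm{Vor}(V)\cap B=\mathrm{Vor}(W)\cap B$.*

Theorem 1 of [1] draws this conclusion from (2), the strict form of (1), and the further condition $R>M$. We begin with a lemma on visibility.

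**Lemma 2.** *Assume (1) and (2). If $p\in B$ is at least $m/2$ from every visible point, then every wall point nearest to $p$ is visible.*

*Proof.* Let $u\in N_W(p)$, and let $w$ be the first wall point on the segment from $o$ to $u$. By (1),

$$|w-o|\le |u-o|\le |u-p|+|p-o|\le \frac M2+L+\ell\le R,$$

so $w$ is visible. Hence $|w-p|\ge m/2$, and (2) gives

$$|p-o|^2\le (L+\ell)^2\le D^2+\frac{m^2}{4}\le |w-o|^2+|w-p|^2 .$$

By the law of cosines, $\angle owp\le 90^\circ$. If $u\ne w$, the supplementary angle $\angle pwu$ is at least $90^\circ$, so $|p-u|>|p-w|$. This contradicts the choice of $u$. Therefore $u=w$, which is visible. ∎

*Proof of Theorem 1.* Let $p\in B$ lie on $\mathrm{Vor}(S)$, where $S$ is either $V$ or $W$. Two of its nearest points in $S$ are at least $m$ apart, so their common distance from $p$ is at least $m/2$. Since $V\subseteq S$, Lemma 2 applies and gives $N_W(p)\subseteq V$. Thus $N_V(p)=N_W(p)$, and $p$ lies on both diagrams. ∎

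### B. Other modeling conventions

The proof does not depend on the particular choices made in Section III.

1. **Detected walls.** The local diagram may be built from any set $V'$ with $V\subseteq V'\subseteq W$. Examples are the closure of $V$, and the union of all partly visible edges of a polygonal track. The proof of Theorem 1 holds with $V'$ in place of $V$, since Lemma 2 gives $N_W(p)\subseteq V\subseteq V'$.

2. **The diagram.** We used only two properties of $\mathrm{Vor}(S)$: whether $p$ belongs to it is determined by $p$ and $N_S(p)$, and its points are at least $m/2$ from $S$. So one may instead keep all points that have two or more nearest points in $S$ and are at least $m/2$ from $S$. This rule does not require the car to tell the walls apart.

3. **The maximum width.** The bound $M/2$ was used only at the Voronoi point $p$. It is therefore enough that points of the two diagrams lie within $M/2$ of $W$, which is how the width is used in [1].

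## V. Evaluation

We compare the two arguments. The proof in [1] starts from a three-part lemma. It then takes a point $w$ at distance $d$ from the lidar, hiding a point $u$ at distance $d+c$. It forms the half-plane of points closer to $u$ than to $w$, and removes the disk of radius $m/2$ around $u$. It bounds the squared distance from the lidar to the remaining region below by

$$\Big(d+\frac c2\Big)^2+\frac{m^2}{4}-\frac{c^2}{4},$$

a geometric step supported by a figure. Finally, it eliminates $c$ and concludes that global Voronoi points in $B$ are local ones.

Our proof needs no auxiliary region, no estimate of the distance to such a region, and no parameter $c$. The saving comes from applying the bound $m/2$ to the *visible* point $w$ instead of the *hidden* point $u$. Condition (2) then becomes the Pythagorean test for the angle at $w$.

The same change gives the reverse inclusion, which is not argued in [1]. That inclusion matters because the planner chooses its waypoint on the local diagram, and deleting wall points can in general create new Voronoi points. A local Voronoi point is not known in advance to be far from hidden wall points. It is far from the visible ones by definition, and this is all that Lemma 2 asks.

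## VI. Conclusion and future work

For an ideal lidar satisfying (1) and (2), we have shown that the local and global Voronoi diagrams agree in the lookahead disk, by examining a single line of sight. As in [1], the theorem concerns exact diagrams. Extending it to finitely many noisy beams, and to the polygonal approximation of parabolic edges used by the implemented planner, would require error estimates that we have not attempted.

## Appendix: Corner branches

This example explains the convention of Section III-B and is not needed for the proof. Suppose that the diagram of $S$ were defined to contain every point with two nearest points in $S$, even on the same wall.

Take the track

$$\big((-20,20)\times(-1,29)\big)\setminus\big([-10,10]\times[9,19]\big),$$

and add the recess $(1,2)\times(-2,-1]$. Put the lidar at $(0,0)$ and the rear axle at $(-1,0)$, with $\ell=4$ and $R=100$. Then $L=D=1$, $m=10$ and $M\le 40$, so all three hypotheses of [1] hold.

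The point $p=(5/4,-7/4)$ lies in $B$. It has two nearest wall points, $(1,-7/4)$ and $(5/4,-2)$, so it would lie on the global diagram. But below the line $y=-1$, only the right side of the recess is visible, and every wall point on or above that line is more than $3/4$ from $p$. Hence $(2,-7/4)$, at distance $3/4$, is the unique nearest visible point, and $p$ would not lie on the local diagram.
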